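# Almost Navigable Graphs in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A search graph is $(1-\varepsilon)$-*almost navigable* if the out-edges of each node make progress toward a $1-\varepsilon$ fraction of the dataset. Avi and Musco introduced this property and showed that average degree $O(1/\varepsilon)$ always suffices. Waizer and Danieli proved a matching lower bound for high-dimensional Euclidean data.

We ask how much dimension that lower bound needs, and what happens with less. For fixed $\varepsilon$, we show that the worst-case average degree for $n$ points in $\mathbb{R}^m$ takes two further values. It is $2+o(1)$ when $2\le m\ll\log\log n$. It is $\lceil\log_2(1/\varepsilon)\rceil+o(1)$ when $\log\log n\ll m\ll\log n$, provided $1/\varepsilon$ is not a power of two. The upper bounds hold for every dataset with distinct distances, and the graphs can be built in near-linear time.

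We also locate both transitions up to absolute constants, for small $\varepsilon$. Degree two stops being enough at $m=\Theta(\log\log n/\log(1/\varepsilon))$, and degree $O(\log(1/\varepsilon))$ stops being enough beyond $m=\Theta(\log n/\log(1/\varepsilon))$. In contrast, metrics of doubling dimension one can already require degree $\Omega(1/\varepsilon)$.

## 1 Introduction

Graph-based indices for nearest neighbor search, such as HNSW [14] and DiskANN [16], store a directed graph on a dataset $P\subset\mathbb{R}^m$ of $n$ points. They answer a query by following edges that lead closer to it. The degree of the graph governs both the size of the index and the cost of each step, so one would like to know how few edges a useful graph can have.

The standard formal requirement is *navigability*: from every node, some edge must lead closer to any given point of $P$. This takes average degree $\Theta(\sqrt n)$ in the worst case [5, 6, 17], which has prompted the study of weaker requirements.

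### 1.1 Almost Navigability

Unless stated otherwise, $d$ is Euclidean distance. Logarithms are base two. As in prior work, we assume that all pairwise distances in a dataset are distinct. Avi and Musco [2] proposed the following relaxation, which we write in terms of $\varepsilon=1-\gamma$ for their parameter $\gamma$. We take $\varepsilon\in(0,1/2)$ throughout.

**Definition 1 (Almost Navigable Graph [2]).** An edge $(p,q)$ *covers* a target $t\in P$ if $d(q,t)<d(p,t)$. A node is *satisfied* if its out-edges together cover at least $(1-\varepsilon)(n-1)$ targets. A graph on $P$ is *$(1-\varepsilon)$-almost navigable* if every node is satisfied.

They proved that every dataset has such a graph with average out-degree at most $4/\varepsilon$. Waizer and Danieli [17, Theorem 4.1] showed that this is tight. Specifically, there are constants $c,C,\varepsilon_0>0$ such that, if $C\sqrt{\log n/n}\le\varepsilon\le\varepsilon_0$ and $m\ge C\log n\log^2(1/\varepsilon)$, then with high probability each of $n$ random points on the unit sphere in $\mathbb{R}^m$ needs $c/\varepsilon$ edges.

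**The Role of Dimension.** These results settle the worst case when the dimension is unrestricted. For smaller $m$, the only other upper bound we know of is the classical degree bound of $2^{O(m)}$ for fully navigable graphs [1]. One bound ignores $m$ and the other ignores $\varepsilon$, and one might guess that the smaller of the two is the truth. In that case, the full cost of $1/\varepsilon$ would appear in dimension $O(\log(1/\varepsilon))$.

The experiments in [2] give a reason to look more closely. At $\varepsilon=0.005$ the general bound is $800$, but the measured average degrees lie between $6.6$ and $22.1$. We therefore ask:

> *How does the number of edges needed for almost navigability depend on the dimension?*

Formally, let $\Delta(n,m,\varepsilon)$ be the maximum, over $n$-point datasets in $\mathbb{R}^m$, of the smallest average out-degree of a $(1-\varepsilon)$-almost navigable graph. This quantity is nondecreasing in $m$.

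### 1.2 Our Contributions

Our main result shows that the guess above is wrong. What matters is how the dimension compares with the size of the dataset.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ such that $1/\varepsilon$ is not a power of two. For $m=m(n)\ge2$, as $n\to\infty$,*

$$
\Delta(n,m,\varepsilon)=
\begin{cases}
2+o(1) & \text{if } m=o(\log\log n),\\
\lceil\log(1/\varepsilon)\rceil+o(1) & \text{if } m=\omega(\log\log n)\text{ and } m=o(\log n),\\
\Theta(1/\varepsilon) & \text{if } m=\omega(\log n).
\end{cases}
$$

The first two lines are new, and the third is due to [2, 17]. If $1/\varepsilon$ is a power of two, the only change is that we determine the middle line up to an additive $1$. For $\varepsilon=0.005$, the first two values are $2$ and $8$.

The upper bounds come from two algorithms, neither of which needs $\varepsilon$ to be fixed. In the first, each edge removes almost half of the targets that its source has not yet covered.

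**Theorem 2.** *Let $\eta\in(0,1/8]$, and let $k$ be the least integer with $(1/2+\eta)^k\le(1-\eta)\varepsilon$. There is an algorithm that, given any dataset $P\subset\mathbb{R}^m$, returns a graph with at most*
$$kn+(1/\varepsilon)^{O(m/\eta^2)}$$
*edges that is $(1-\varepsilon)$-almost navigable with probability at least $0.98$. Its expected running time is $\tilde O(nm^2/(\eta^2\varepsilon))+(1/\varepsilon)^{O(m/\eta^2)}$, where $\tilde O$ hides powers of $\log(1/\varepsilon)$.*

Taking $\eta=1/8$ gives an absolute constant $c>0$ such that
$$\Delta(n,m,\varepsilon)\le1.5\log(1/\varepsilon)+2\qquad\text{whenever}\qquad m\le\frac{c\log n}{\log(1/\varepsilon)}.\tag{1}$$
For example, when $m=\sqrt{\log n}$ and $\varepsilon=2^{-cm}$, both earlier bounds are exponential in $m$, while (1) is linear in $m$.

Theorem 2 is proven in Section 2.2. It builds on the "power of cliques" idea of [2, 5], using cliques of size two. If two nodes have the same uncovered targets, then one of them covers half of these by linking to the other. The difficulty is to find such partners. We summarize each uncovered set by a short random fingerprint, and show that in low dimension there are far fewer fingerprints than nodes. This count is in the spirit of sampling proofs of packing bounds [10]. Conroy et al. [4] recently studied a related question, showing that some pair of data points has a bisector with an $\Omega(1/m)$ fraction of $P$ on each side. We need only a one-sided guarantee, but we need it for nearly every node and with a fraction close to $1/2$.

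The second algorithm applies in still lower dimension. It gives almost every node just two edges.

**Theorem 3.** *There is an algorithm that, given any dataset $P\subset\mathbb{R}^m$, returns a graph with at most $2n+2^{(1/\varepsilon)^{O(m)}}$ edges that is $(1-\varepsilon)$-almost navigable with probability at least $0.98$. It runs in time $n(1/\varepsilon)^{O(m)}+2^{(1/\varepsilon)^{O(m)}}$.*

Consequently, for an absolute constant $c>0$,
$$\Delta(n,m,\varepsilon)\le2+o(1)\qquad\text{whenever}\qquad m\le\frac{c\log\log n}{\log(1/\varepsilon)}.\tag{2}$$
Theorem 3 is proven in Section 2.3. We adapt the pigeonhole argument of Erdős and Szekeres [8] and Erdős and Füredi [7] that finds a nearly straight angle in any large point set (see also [12]). A nearly straight angle is not enough here, since most targets could lie in the thin wedge that it leaves uncovered. We therefore classify edges by the sampled targets they cover instead of by their directions.

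**Matching Lower Bounds.** In Section 3.1 we show that halving is the best that an edge can be guaranteed to do, already in dimension $O_\varepsilon(\log\log n)$.

**Theorem 4.** *For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for all large $n$ and all $m\ge C_\varepsilon\log\log n$, some $n$-point dataset in $\mathbb{R}^m$ has no node that can be satisfied with fewer than $\lceil\log(1/\varepsilon)\rceil$ edges.*

In Section 3.2 we show that the ranges of $m$ in (1) and (2) are optimal up to absolute constants, including their dependence on $\varepsilon$.

**Theorem 5.** *Fix $\varepsilon\le2^{-22}$ and an integer $1\le\ell\le\frac18\log(1/\varepsilon)$. For all large $n$:*

*(a) If $m\ge17\log\log n/\log(1/\varepsilon)$, then $\Delta(n,m,\varepsilon)\ge5/2$.*

*(b) If $m\ge33\,\ell\log n/\log(1/\varepsilon)$, then $\Delta(n,m,\varepsilon)\ge\frac15\,2^\ell\log(1/\varepsilon)$.*

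By part (b), for any fixed $c\in(0,1]$ and small enough $\varepsilon$, dimension $c\log n$ already forces degree at least $\varepsilon^{-c/33}$.

Finally, guarantees for search graphs are often stated in terms of doubling dimension [11]. Section 3.3 shows that ours cannot be: doubling dimension one is enough to force average degree $\Omega(1/\varepsilon)$.

## 2 Sparse Graphs in Low Dimensions

This section proves Theorems 2 and 3. Both algorithms pair up nodes that are in the same state, until few unsatisfied nodes remain. We first collect the tools they share.

### 2.1 Samples and Leftover Nodes

For distinct $p,q\in P$, let
$$H(p,q)=\{t\in P: d(q,t)<d(p,t)\}$$
be the set covered by the edge $(p,q)$. It is the intersection of $P$ with a halfspace. Since distances are distinct, $H(p,q)$ and $H(q,p)$ partition $P$. The points left uncovered by a node with $k$ edges are thus cut out of $P$ by $k$ halfspaces. If there are at most $\varepsilon n$ of them, the node is satisfied.

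Halfspaces in $\mathbb{R}^m$ have VC dimension $m+1$. Intersections of at most $k$ halfspaces have VC dimension at most $D_k=2(m+1)k\log(3k)$ [3]. We use two standard sampling bounds.

**Fact 6 ([9, 13]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mu$ be a distribution on a finite set, let $\mathcal R$ be a family of subsets with VC dimension at most $D$, where $D\ge1$, and let $\varepsilon,\eta\in(0,1/2]$. Let $\hat\mu$ be the empirical distribution of independent samples from $\mu$. Each of the following holds with probability at least $0.99$.*

*(i) With at least $C_0D/\eta^2$ samples, $|\hat\mu(R)-\mu(R)|\le\eta$ for all $R\in\mathcal R$.*

*(ii) With at least $C_0D\log(1/\varepsilon)/(\eta^2\varepsilon)$ samples, $\hat\mu(R)\ge(1-\eta)\mu(R)$ for all $R\in\mathcal R$ with $\mu(R)\ge\varepsilon$.*

The nodes that remain after pairing receive random edges. The analysis is a sampled version of the usual cone argument [1, 18].

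**Claim 7.** *Let $B\subseteq P$ have size at most $b$. Give each $p\in B$ edges to $\lceil(5^m/\varepsilon)\ln(100\cdot5^mb)\rceil$ independent uniform points of $P\setminus\{p\}$. With probability at least $0.99$, every node of $B$ is satisfied.*

*Proof.* Take a maximal set of unit vectors with pairwise distances at least $1/2$. By a volume bound, it has at most $5^m$ members. Fix $p\in B$, and classify each $t\neq p$ by the member nearest to $(t-p)/\|t-p\|$. Two points of the same class make an angle of less than $60^\circ$ at $p$. So if $q,t$ share a class and $d(p,q)\le d(p,t)$, then
$$d(q,t)^2<d(p,q)^2+d(p,t)^2-d(p,q)\,d(p,t)\le d(p,t)^2,$$
and $(p,q)$ covers $t$.

Let $h=\lfloor\varepsilon(n-1)/5^m\rfloor$. In a class with more than $h$ points, each random edge hits one of the $h+1$ points nearest to $p$ with probability at least $\varepsilon/5^m$. All of the edges miss with probability at most $1/(100\cdot5^mb)$. By a union bound, with probability at least $0.99$, every $p\in B$ leaves at most $h$ points uncovered in each class. This is at most $\varepsilon(n-1)$ points of $P\setminus\{p\}$ in total. ∎

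### 2.2 Logarithmic Degree by Repeated Halving

We now prove Theorem 2. Recall that $k$ is the least integer with $(1/2+\eta)^k\le(1-\eta)\varepsilon$, so $k=O(\log(1/\varepsilon))$.

The construction samples twice. A global sample of $w$ targets stands in for the dataset. Each node then draws a fingerprint of size $\sigma$ from the part of the global sample that it has not covered. Both $w$ and $\sigma$ are proportional to $m$, so their ratio depends only on $\varepsilon$. This keeps the number of possible fingerprints singly exponential in $m$.

---

**Algorithm 1: Halving by fingerprints**

**Input:** Dataset $P\subset\mathbb{R}^m$, parameters $\varepsilon,\eta$.
**Output:** A graph on $P$.

1. Set $\sigma=\lceil C_0(m+1)/\eta^2\rceil$, $\;w=\lceil C_0D_k\log(1/\varepsilon)/(\eta^2\varepsilon)\rceil$, and $F=\binom{w+\sigma-1}{\sigma}$.
2. Draw $t_1,\dots,t_w$ independently and uniformly from $P$. Set $U_p=[w]$ for all $p$. Call $p$ *active* as long as $|U_p|>(1-\eta)\varepsilon w$.
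3. While at least $4F$ nodes are active:
   - Each active $p$ draws a multiset $A_p$ of $\sigma$ independent uniform elements of $U_p$.
   - Form as many disjoint pairs of active nodes with equal multisets as possible.
   - Consider each pair in both orders $(p,q)$. If $t_i\in H(p,q)$ for at least $(1/2-\eta)|U_p|$ indices $i\in U_p$, add the edge $(p,q)$ and delete those indices from $U_p$.
4. Apply Claim 7 to the nodes that are still active, with $b=4F$.

---

The main point is that each round makes progress on a constant fraction of the active nodes.

**Claim 8.** *Conditioned on any history, a round of Step 3 that starts with $a$ active nodes adds at least $a/3$ edges in expectation.*

*Proof.* Call $A_p$ *accurate* if, for every halfspace, the fractions of indices $i$ in $A_p$ and in $U_p$ with $t_i$ in that halfspace differ by at most $\eta$. By Fact 6(i), each $A_p$ is accurate with probability at least $0.99$.

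Suppose $p$ and $q$ are paired and both fingerprints are accurate. Since $H(p,q)$ and $H(q,p)$ partition $P$, one of them, say $H(p,q)$, contains $t_i$ for at least half of the indices in $A_p=A_q$. By accuracy, it does so for at least a $1/2-\eta$ fraction of $U_p$. Hence this pair adds an edge.

There are $F$ possible multisets, and each leaves at most one node unpaired. So there are at least $(a-F)/2\ge3a/8$ pairs. In expectation, at most $a/100$ of them contain an inaccurate fingerprint, and $3/8-1/100>1/3$. ∎

*Proof of Theorem 2.* We bound the size of the graph, then establish correctness and running time.

**Size.** Each edge that $p$ receives in Step 3 multiplies $|U_p|$ by at most $1/2+\eta$. So $p$ receives at most $k$ such edges. Next, $w/\sigma=O(k\log(3k)\log(1/\varepsilon)/\varepsilon)=(1/\varepsilon)^{O(1)}$, which gives
$$F\le\big(e(1+w/\sigma)\big)^\sigma=(1/\varepsilon)^{O(m/\eta^2)}.$$
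Step 4 therefore adds $O\big(F\cdot5^m(m+\log F)/\varepsilon\big)=(1/\varepsilon)^{O(m/\eta^2)}$ edges.

**Correctness.** Let $\mu$ be uniform on $P$. With probability at least $0.99$, the sample $t_1,\dots,t_w$ satisfies Fact 6(ii) for intersections of at most $k$ halfspaces. If $p$ is inactive, its uncovered set $R$ is such an intersection, and
$$\hat\mu(R)=|U_p|/w\le(1-\eta)\varepsilon.$$
This rules out $\mu(R)>\varepsilon$, so $p$ is satisfied. Claim 7 satisfies all other nodes with probability at least $0.99$.

**Runtime.** Computing all distances $d(p,t_i)$ takes $O(nwm)$ time. After that, a round takes $O(w)$ time per active node, since fingerprints can be encoded as strings of $O(w)$ bits and grouped with a trie. Let $a_j$ be the number of active nodes in round $j$, or zero if that round does not occur. Step 3 adds at most $kn$ edges, so Claim 8 gives $\mathbb E\sum_ja_j\le3kn$. Steps 1–3 thus take expected time $O(nw(m+k))=\tilde O(nm^2/(\eta^2\varepsilon))$. Step 4 takes constant time per edge. ∎

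### 2.3 Two Edges per Node

To prove Theorem 3, we look for two edges out of a node that cover complementary parts of the sample. Each node keeps a list of the subsets that it knows how to cover with a single edge. When two nodes with the same list meet, at least one of them learns something new.

*Proof of Theorem 3.* Draw $w=\lceil4C_0D_2\log(1/\varepsilon)/\varepsilon\rceil$ independent uniform points $t_1,\dots,t_w$ from $P$. Define the *pattern* of an ordered pair by
$$T(p,q)=\{i\in[w]:t_i\in H(p,q)\}.$$
Then $T(q,p)=[w]\setminus T(p,q)$. By the Sauer–Shelah lemma, the number of distinct patterns is at most
$$K=\left\lfloor\Big(\frac{ew}{m+1}\Big)^{m+1}\right\rfloor=(1/\varepsilon)^{O(m)}.$$
Each node $p$ keeps a set $\mathcal L_p$ of patterns, initially empty. For each pattern in $\mathcal L_p$, it remembers one node $q$ such that the pattern equals $T(p,q)$. Call $p$ *finished* if $\mathcal L_p$ contains two complementary patterns. We run the following procedure.

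1. While two unfinished nodes $p\ne q$ have $\mathcal L_p=\mathcal L_q$, insert $T(p,q)$ into $\mathcal L_p$ and $T(q,p)$ into $\mathcal L_q$.
2. Give each finished node the two edges that realize a pair of complementary patterns.
3. Apply Claim 7 to the unfinished nodes, with $b=2^K$.

In each iteration of Step 1, at least one of the two sets grows. Otherwise their common value would already contain both $T(p,q)$ and its complement, and both nodes would be finished. So Step 1 stops within $nK$ iterations. If the sorted sets are stored in a trie, each iteration takes time polynomial in $K$, $w$ and $m$, which is $(1/\varepsilon)^{O(m)}$.

When Step 1 stops, the unfinished nodes have pairwise different sets, so there are at most $2^K$ of them. Step 3 satisfies them with probability at least $0.99$, using $2^{(1/\varepsilon)^{O(m)}}$ edges and time.

Finally, the uncovered set of a finished node is cut out by two halfspaces and contains no sample point. Apply Fact 6(ii) with $\eta=1/2$. With probability at least $0.99$, every such set has fewer than $\varepsilon n$ points, so all finished nodes are satisfied. ∎

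## 3 Hard Instances

We now turn to lower bounds. For a node $p$ and a set $S\subseteq P\setminus\{p\}$ of out-neighbors, call a target $t$ *blocked* if $d(p,t)<d(s,t)$ for all $s\in S$. If more than $\varepsilon n+1$ targets are blocked, then $p$ is not satisfied. Being blocked is preserved by small perturbations. We may therefore describe Euclidean instances with tied distances or repeated points, and perturb them at the end.

Two of the constructions use the XOR ordering familiar from Kademlia [15]. Let $L=\lceil\log n\rceil$. For a *label* $z\in\{0,1\}^L$ and a *key* $y\in\{0,1\}^L$, let $\rho_y(z)\in[0,2^L)$ be the integer with binary expansion $z\oplus y$. If $z$ and $z'$ first differ at position $h$, then
$$\rho_y(z)<\rho_y(z')\iff y_h=z_h.\tag{3}$$
So requiring that $z$ precede $a$ other labels amounts to prescribing at most $a$ bits of the key. There are at most $(2L+1)^a$ such prescriptions, compared with about $n^{a+1}$ choices of labels. This saving is what lets us work in dimension $\log\log n$.

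### 3.1 Halving Is Optimal

For Theorem 4, we place a tight cluster near each vertex of a simplex. Each cluster ranks the other clusters randomly, and ranks the points inside them by its own key. Neither an edge within a cluster nor an edge between clusters then does better than halving.

*Proof of Theorem 4.* Let $k=\lceil\log(1/\varepsilon)\rceil-1$ and $\beta=(2^{-k}-\varepsilon)/2>0$. We must show that $k$ edges never suffice. We may assume that $m=\lceil C_\varepsilon\log\log n\rceil$.

**Construction.** Split $n$ nodes into clusters $P_1,\dots,P_m$, each of size at least $\lfloor n/m\rfloor$, and give them distinct labels $z(p)$. Independently draw uniform keys $y_1,\dots,y_m$ and uniform numbers $A_{ij}=A_{ji}\in[0,1]$ for $i<j$. Let $g$ be the smallest gap between two of these $\binom m2$ numbers, which is positive almost surely. Put $\lambda=g/2^L$.

For $p\in P_i$, define $x(p)\in\mathbb{R}^m$ by
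$$x_i(p)=0,\qquad x_j(p)=A_{ij}+\lambda\rho_{y_j}(z(p))\quad\text{for }j\ne i.$$
Place $p$ at $e_i-\delta x(p)$, where $e_i$ is the $i$th standard basis vector. For $p\in P_i$ and $t\in P_j$ with $j\ne i$,
$$d(p,t)^2=2+2\delta\Big(2A_{ij}+\lambda\rho_{y_j}(z(p))+\lambda\rho_{y_i}(z(t))\Big)+O(\delta^2).$$
The two terms involving $\lambda$ are nonnegative and sum to less than $2g$. So for small enough $\delta>0$, we have $d(p,t)<d(s,t)$ in each of these cases:

- $s\in P_{i'}$ with $i'\notin\{i,j\}$, and $A_{ij}<A_{i'j}$;
- $s\in P_i$, and $\rho_{y_j}(z(p))<\rho_{y_j}(z(s))$.

**Counting Blocked Targets.** Consider $p\in P_i$ and a set $S$ of at most $k$ out-neighbors. Let $I$ be the set of indices of the other clusters that meet $S$. Let $J$ be the prescription of key bits under which $z(p)$ precedes the labels of $S\cap P_i$, as given by (3). Then $|I|+|J|\le k$. Call $(i,I,J)$ the *type* of $(p,S)$. Types do not depend on the random choices, and there are at most $m(m+2L)^k$ of them.

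Fix a type. For $j\notin I\cup\{i\}$, let $E_j$ be the event that $y_j$ obeys $J$ and that $A_{ij}<A_{i'j}$ for all $i'\in I$. If $E_j$ occurs, all of $P_j$ is blocked for every $(p,S)$ of this type. These events depend on disjoint sets of random variables, so they are independent. Moreover,
$$\Pr[E_j]=\frac{2^{-|J|}}{|I|+1}\ge2^{-k}=\varepsilon+2\beta.$$
By Hoeffding's inequality, at least $(\varepsilon+\beta)(m-k-1)$ of them occur, except with probability at most $\exp(-2\beta^2(m-k-1))$.

For large $n$ we have $m\le L$, so there are at most $(3L)^{k+1}$ types. If $C_\varepsilon$ is a large enough multiple of $(k+1)/\beta^2$, a union bound gives an outcome that works for all types at once. For this outcome, every $(p,S)$ has at least
$$(\varepsilon+\beta)(m-k-1)\lfloor n/m\rfloor=(\varepsilon+\beta-o(1))\,n>\varepsilon n+1$$
blocked targets. ∎

### 3.2 Locating the Two Thresholds

For Theorem 5 we can afford to lose a constant factor in the degree, but we must be more economical with dimensions. We use separate points as sources and as targets, which reduces the problem to one about linear functions. Say that a vector $v$ *favors $x$ over $S$* if $\langle v,x\rangle>\langle v,s\rangle$ for all $s\in S$.

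**Claim 9.** *Let $X\subset\mathbb{R}^r$ have $n$ points, and let $v_1,\dots,v_N\in\mathbb{R}^r$, where $1\le k\le\varepsilon N$, $\;n\ge8N$ and $\varepsilon n\ge6$. Suppose that for all $x\in X$ and all $S\subseteq X\setminus\{x\}$ with $|S|\le k$, the vector $v_j$ favors $x$ over $S$ for at least $20\varepsilon N$ indices $j$. Then*
$$\Delta\big(n,\;r+O(\log N),\;\varepsilon\big)\ge\tfrac78(k+1).$$

*Proof.* Choose unit vectors $b_1,\dots,b_N$ in dimension $O(\log N)$ with pairwise inner products at most $1/3$. Normalized random sign vectors will do. For each $j$, create a cluster of $\lfloor n/(8N)\rfloor\ge n/(16N)$ copies of $t_j=(v_j,\Lambda b_j)$. Fill the rest of the dataset with *sources* $(\delta x,0)$ for distinct $x\in X$. There are at least $7n/8$ sources.

The squared distance from $(\delta x,0)$ to $t_j$ is
$$\Lambda^2+\|v_j\|^2-2\delta\langle v_j,x\rangle+\delta^2\|x\|^2.$$
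For small $\delta>0$, a source with strictly larger $\langle v_j,x\rangle$ is therefore strictly closer to $t_j$. Distinct clusters are at squared distance at least $4\Lambda^2/3$. So for large $\Lambda$, the point $t_j$ is closer to every source than to any other cluster.

Now take a source $x$ with at most $k$ out-neighbors, and let $S$ be the set of sources among them. Cluster $j$ is blocked if $v_j$ favors $x$ over $S$ and the cluster contains no out-neighbor. At least $20\varepsilon N-k\ge19\varepsilon N$ clusters qualify. They contain at least $19\varepsilon n/16>\varepsilon n+1$ points. Hence every source needs $k+1$ edges. ∎

We also use the Gilbert–Varshamov bound. For $Q\ge16$, there are at least $Q^{r/4}$ words in $[Q]^r$ such that any two agree in at most $r/2$ positions. Indeed, a greedily chosen word excludes at most $2^rQ^{r/2}\le Q^{3r/4}$ words. We call such a set of words a *code*. We view $\mathbb{R}^{2r}$ as $r$ blocks of two coordinates each.

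For part (a), we use the multiscale point set of [7] (see [12, Proposition 1]), with directions taken from a code.

*Proof of Theorem 5(a).* Let $Q=\lfloor1/(80\varepsilon)\rfloor\ge\varepsilon^{-1/2}$ and $r=\lceil4\log L/\log Q\rceil$. Take a code $c_1,\dots,c_L\in[Q]^r$ and pairwise linearly independent vectors $f_1,\dots,f_Q\in\mathbb{R}^2$. Define
$$u_h=(f_{c_h(1)},\dots,f_{c_h(r)})\in\mathbb{R}^{2r},\qquad x(z)=\sum_{h=1}^L\theta^hz_hu_h.$$
Let $X$ consist of the points $x(z)$ for $n$ distinct labels $z$.

The lines through the origin perpendicular to $f_1,\dots,f_Q$ cut the plane into $2Q$ open sectors. For each block and each sector, take one vector $v$ that lies in that sector on that block and is zero elsewhere. This gives $N=2Qr$ vectors, and every $\langle v,u_h\rangle$ is nonzero. So for small enough $\theta>0$, whenever $z$ and $z'$ first differ at position $h$, the quantity $\langle v,x(z)-x(z')\rangle$ has the sign of $(2z_h-1)\langle v,u_h\rangle$.

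It follows that favoring $x(z)$ over at most two other points amounts to prescribing the sign of $\langle v,u_h\rangle$ for at most two indices $h$. In at least $r/2$ blocks, the corresponding planar vectors are linearly independent. In each such block, some sector has the prescribed signs. Thus at least $r/2=N/(4Q)\ge20\varepsilon N$ of the vectors favor $x(z)$.

For large $n$, Claim 9 applies with $k=2$. It gives average degree at least $21/8>5/2$ in dimension
$$2r+O(\log N)\le(16+o(1))\,\frac{\log\log n}{\log(1/\varepsilon)}.\qquad∎$$

For part (b), each source receives its own codeword, and each target tests $\ell$ symbols. A source passes the tests of at least a $\sqrt\varepsilon$ fraction of the targets. Any one neighbor also passes at most a $2^{-\ell}$ fraction of those tests, and the resulting ties are broken by keys.

*Proof of Theorem 5(b).* Set
$$Q=\lfloor\varepsilon^{-1/(2\ell)}\rfloor,\qquad r=\left\lceil\frac{4\log n}{\log Q}\right\rceil,\qquad k=\left\lfloor\frac{2^\ell\log(1/\varepsilon)}{4}\right\rfloor.$$
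The bound on $\ell$ ensures that $Q\ge16$ and $\log Q\ge\log(1/\varepsilon)/(4\ell)$.

**Construction.** Take $n$ distinct labels $z$, and assign them distinct words $c_z$ from a code in $[Q]^r$. Choose keys $y_1,\dots,y_M$ such that every prescription of $a\le k$ bits is obeyed by at least $2^{-a}M/2$ of them. By Hoeffding's inequality and a union bound over at most $(2L+1)^k$ prescriptions, $M=O_\varepsilon(\log\log n)$ random keys suffice.

Let $f_1,\dots,f_Q$ be distinct unit vectors in the plane. Put $g=\min_{a\ne a'}(1-\langle f_a,f_{a'}\rangle)>0$ and $\lambda=g/2^L$. Let $X\subset\mathbb{R}^{2r+M}$ consist of the points
$$x(z)=\big(f_{c_z(1)},\dots,f_{c_z(r)},\;-\lambda\rho_{y_1}(z),\dots,-\lambda\rho_{y_M}(z)\big).$$
We form one vector $v$ for each choice of positions $i_1,\dots,i_\ell\in[r]$, symbols $a_1,\dots,a_\ell\in[Q]$ and index $j\in[M]$. Starting from zero, add $f_{a_h}$ to block $i_h$ for each $h\le\ell$, and set coordinate $2r+j$ to $1$. There are $N=(rQ)^\ell M$ choices, and
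$$\langle v,x(z)\rangle=\sum_{h=1}^\ell\langle f_{a_h},f_{c_z(i_h)}\rangle-\lambda\rho_{y_j}(z).$$

**Counting Favorable Vectors.** Fix $x(z)$ and a set $S$ of at most $k$ other points of $X$. Choose the positions, symbols and index uniformly at random. Let $Z$ be the number of points of $S$ whose codewords agree with $c_z$ at all of $i_1,\dots,i_\ell$. By the code property,
$$\mathbb EZ\le k2^{-\ell}\le\tfrac14\log(1/\varepsilon).$$
Given the positions, consider two independent events:

- $a_h=c_z(i_h)$ for all $h$. This has probability $Q^{-\ell}\ge\sqrt\varepsilon$.
- Under the key $y_j$, the label $z$ precedes the labels of those $Z$ points. By (3), this has probability at least $2^{-Z}/2$.

Suppose both occur. Then $\langle v,x(z)\rangle=\ell-\lambda\rho_{y_j}(z)>\ell-g$. The $Z$ agreeing points have smaller inner products because of the key, and all other points of $S$ have inner product at most $\ell-g$. So $v$ favors $x(z)$ over $S$. By Jensen's inequality, this happens with probability at least
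$$\tfrac12\sqrt\varepsilon\;\mathbb E\,2^{-Z}\ge\tfrac12\sqrt\varepsilon\;2^{-\mathbb EZ}\ge\tfrac12\varepsilon^{3/4}\ge20\varepsilon,$$
where the last step uses $\varepsilon\le2^{-22}$.

Since $N$ tends to infinity and is polylogarithmic in $n$, Claim 9 applies for large $n$. It gives average degree at least $\frac78(k+1)\ge\frac15\,2^\ell\log(1/\varepsilon)$ in dimension
$$2r+M+O(\log N)\le(32+o(1))\,\frac{\ell\log n}{\log(1/\varepsilon)}.\qquad∎$$

### 3.3 Doubling Dimension Does Not Suffice

Our algorithms rely on the small VC dimension of the sets $H(p,q)$. Bounded doubling dimension gives no such control, since a distant target can rank a cluster of points in an arbitrary order.

**Lemma 10.** *Fix $\varepsilon\le1/4$. For all large $n$, there is an $n$-point metric with distinct distances in which every ball is covered by two balls of half the radius, and $\lfloor n/2\rfloor$ nodes each need at least $\lfloor1/(4\varepsilon)\rfloor$ edges to be satisfied.*

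*Proof.* For $1\le i<j\le n$, let $d(i,j)=4^j+\xi_{ij}$, where the $\xi_{ij}$ are independent and uniform in $[0,1]$. Distances are distinct almost surely. In any triangle, the two longest sides differ by at most $1$ and the third exceeds $1$, so $d$ is a metric.

Consider a ball of radius $R$ with at least two points, and let $j$ be its largest point. Then $R\ge4^j$, and $\{1,\dots,j-1\}$ has diameter at most $4^{j-1}+1\le R/2$. So two balls of radius $R/2$ cover it.

Let $k=\lfloor1/(4\varepsilon)\rfloor-1$. Fix $p\le n/2$ and a set $S$ of at most $k$ other points. A target $t>n/2$ outside $S$ is blocked if $\xi_{pt}<\xi_{st}$ for all $s\in S$ with $s<t$. These events are independent over $t$, and each has probability at least $1/(k+1)\ge4\varepsilon$. The expected number that occur is at least $2\varepsilon n-1$. By Hoeffding's inequality, more than $\varepsilon n+1$ occur, except with probability $e^{-\Omega(\varepsilon^2n)}$. A union bound over at most $n^{k+1}$ choices of $(p,S)$ completes the proof. ∎

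### 3.4 Putting the Bounds Together

*Proof of Theorem 1.* If $m=o(\log\log n)$, then $(1/\varepsilon)^{O(m)}=(\log n)^{o(1)}$, and Theorem 3 gives a graph with at most $2n+n^{o(1)}$ edges. For the lower bound, take a regular $n$-gon in the plane. The bisector of any two vertices is an axis of symmetry, so a single edge leaves at least $n/2-1$ targets blocked. This exceeds $\varepsilon n+1$ for large $n$. Hence every node needs two edges.

Next, let $k_0=\lceil\log(1/\varepsilon)\rceil$. Since $1/\varepsilon$ is not a power of two, $2^{-k_0}<\varepsilon$. So $(1/2+\eta)^{k_0}\le(1-\eta)\varepsilon$ for some $\eta\in(0,1/8]$ that depends only on $\varepsilon$. If $m=o(\log n)$, Theorem 2 then gives at most $k_0n+n^{o(1)}$ edges. (When $1/\varepsilon$ is a power of two, the same argument works with $k_0+1$.) If $m=\omega(\log\log n)$, Theorem 4 gives the lower bound $k_0$.

The last line follows from the results of [2, 17] stated in Section 1.1. For $\varepsilon>\varepsilon_0$, the lower bound holds because every node needs an edge. ∎

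## 4 Discussion

For fixed $\varepsilon$, the worst-case degree of an almost navigable graph takes the values $2$, $\lceil\log(1/\varepsilon)\rceil$ and $\Theta(1/\varepsilon)$ as the dimension grows. The savings in low dimension come from the size of the dataset: with enough points, almost every node has a partner facing nearly the same covering problem.

These results concern sparsity and construction time. They do not imply that greedy search succeeds, which almost navigability does not guarantee in general [2]. Nor do they explain the measurements in [2], whose datasets have ambient dimension above our thresholds. Such an explanation would need a notion of intrinsic dimension, and Lemma 10 shows that doubling dimension alone is not enough.

The main remaining question is the behavior inside the transition windows. For $m=c\log n$ with a small constant $c$, and for small $\varepsilon$, we know only that the degree lies between $\varepsilon^{-\Omega(c)}$ and $O(1/\varepsilon)$. It would be interesting to know whether $\varepsilon^{-O(c)}$ edges per node always suffice.
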